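# Optimal Payments for Incentivized Bandits with Self-Reinforcing User Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Liu, Dong and Deng (2021) introduced a bandit model in which users favor arms that have already earned many rewards, and the agent can influence them only by paying. They achieved $O(\log T)$ regret with $O(\log T)$ payment. We determine the optimal order of the payment for feedback $F(x)=x^\alpha$ with $\alpha>1$, constant incentive impact $G>1$, and any number of arms. The answer depends on one explicit number $\rho$, computed from $\alpha$, $G$ and the means.

(i) If $\rho>1$, regret within a factor $1+\eta$ of the Lai–Robbins bound costs
$$\Theta\Big(\eta^{-\frac1{2\alpha-1}}(\log T)^{\frac{\alpha-1}{2\alpha-1}}\Big),$$
which is $o(\sqrt{\log T})$ for every fixed $\eta\in(0,1]$.

(ii) If $\rho\le1$, it costs $\Theta(\log T)$.

One policy, given only $T$ and $\eta$, attains both rates. We also show that the saving in (i) disappears if the horizon is unknown, or if $F$ is only known to lie between $x^\alpha$ and $(1+\delta_0)x^\alpha$.

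## 1 Introduction

Customers of an online store tend to buy what has been reviewed well before, so an early lead in reviews grows by itself. A store that wants to find its best product cannot assign products to customers, but it can offer coupons. Zhou et al. (2021) modeled this as a multi-armed bandit (MAB) problem whose pulls are generated by a nonlinear Pólya urn. They gave two policies with $O(\log T)$ regret and $O(\log T)$ payment. The regret has optimal order by Lai and Robbins (1985). For the payment, we know of no earlier matching lower bound and no improvement.

It is natural to expect logarithmic payment to be optimal. Every inferior arm must be sampled $\Omega(\log T)$ times, and users left alone soon desert all arms but one. For greedy users, Wang and Huang (2018) did prove a logarithmic lower bound. This leads to three questions.

(a) Must the agent pay for a constant fraction of its exploratory pulls?

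(b) If not, what is the least payment, and how does it depend on the regret allowed?

(c) What must the agent know to achieve it?

The urn has an unstable equilibrium at which all arms keep being pulled. We show that a few early payments can place the urn so precisely that the users, unpaid, explore each arm almost exactly as much as is needed and then settle on the best one. Our contributions are the following.

- **Lower bounds.** Every consistent policy pays $\Omega((\log T)^\kappa)$, where $\kappa=(\alpha-1)/(2\alpha-1)$. Coming within $1+\eta$ of the Lai–Robbins constant multiplies this bound by $\eta^{-1/(2\alpha-1)}$. If $\rho\le1$, including the critical case, the bound is $\Omega(\log T)$ (Theorem 2).
- **A matching policy.** Balance-Then-Release meets these bounds up to constant factors on every instance. It does not know the means, the initial biases, $\alpha$ or $G$ (Theorem 3).
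- **The knowledge required.** Logarithmic payment is necessary for anytime policies, and for policies that must work for all $F(x)=\Theta(x^\alpha)$. In the second sense, the payment bound of Zhou et al. cannot be improved (Theorem 4).

## 2 Related Work

Self-reinforcing arrivals were brought into the MAB framework by Shah et al. (2018), whose agent chooses the arm directly. Their Balanced Exploration policy equalizes the accumulated rewards. Zhou et al. (2021) replaced direct control by payments, and Zhou et al. (2022) added delayed feedback, again with logarithmic regret and payment. These policies intervene throughout exploration. We balance a different quantity, which the unpaid dynamics preserves in expectation.

In incentivized exploration, Wang and Huang (2018) showed that logarithmic compensation is optimal for greedy users. Chen et al. (2018) showed that heterogeneous users can supply exploration for free. Our users have no such lasting diversity, since without payments one arm eventually takes every pull.

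Our tools come from urn theory. The residual time in Definition 1 is the mean time to explosion in Rubin's exponential embedding (Davis, 1990). Mitzenmacher et al. (2004) identified the $\sqrt n$ window in which the winner is decided, and Oliveira (2009) found the tail of the loser's final count. The infinite product in Lemma 6 is a characteristic function that Jiang et al. (2016) used for the uncontrolled urn. The new point is that no payment can change its expectation by much. Lemma 8 is a version, uniform over policies, of the fact that an urn can be caught at a stable point (Hill et al., 1980) or a touchpoint (Pemantle, 1991).

Finally, the tension between cheap early corrections and accurate late ones is the theme of the spaceship control problem of Bather and Chernoff (1967). Our proofs do not rely on the results of these papers.

## 3 System Model and Problem Statement

We use the model of Zhou et al. (2021). There are $m\ge2$ Bernoulli arms with unknown means in $(0,1)$ and a unique best arm. In the analysis, $\mu_1>\mu_2\ge\dots\ge\mu_m$. Let $I(t)$ be the arm pulled in round $t$. Let $T_a(t)$ and $S_a(t)$ be the number of pulls and the total reward of arm $a$ after $t$ rounds, and put $\hat\mu_a=S_a/T_a$, with $0/0=0$.

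**1) Preference and Bias Modeling:** Arm $a$ has bias $\theta_a>0$ and weight $F_a(t)=F(S_a(t)+\theta_a)$. The total weight is $W(t)=\sum_aF_a(t)$. Unless stated otherwise, $F(x)=x^\alpha$ with $\alpha>1$.

**2) Incentive Mechanism Modeling:** In round $t$ the agent either pays $b$ to promote an arm $U_t$, or pays nothing ($U_t=0$). Zhou et al. assume an incentive impact $G(b,t)>1$. We take it to be a constant $G>1$, as in their main simulations. Put $g=G/(1+G)>1/2$ and $g_t=g\,\mathbf 1\{U_t\ne0\}$. Arm $a$ is pulled with probability
$$p_a(t)=(1-g_t)\frac{F_a(t-1)}{W(t-1)}+g_t\mathbf 1\{U_t=a\}.\tag{1}$$
If $N_T$ rounds are paid, the total payment is $bN_T$. We state our bounds for $N_T$.

**3) Regret Modeling:** The regret is $R_T=\sum_a\Delta_aT_a(T)$, where $\Delta_a=\mu_1-\mu_a$. A policy may be randomized and may depend on $T$. It is *consistent* if $\mathbb E R_T=o(T^\delta)$ for every $\delta>0$ and every mean vector. With $\mathrm{kl}$ the Bernoulli relative entropy, write
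$$L=\ln T,\qquad K_a=\mathrm{kl}(\mu_a,\mu_1),\qquad C^*=\sum_{a\ge2}\Delta_a/K_a .$$
The Lai–Robbins bound says that consistent policies have regret at least $(1-o(1))C^*L$.

**4) The Balance Index:** Let $\beta=\alpha/(\alpha-1)$. For $1\le k<m$ define
$$\nu_k=\Big(\sum_{a\le k}\mu_a^{-\beta}\Big)^{-1/\beta},\qquad r_k=\frac{\mu_{k+1}}{\nu_k},\qquad \psi_k(z)=G+(1+G)(r_kz)^\alpha .\tag{2}$$
The *balance index* is
$$\rho=\min_{k<m}\min_{z>0}\frac{\psi_k(z)}z=(\beta G)^{1/\beta}\big(\alpha(1+G)\big)^{1/\alpha}\min_{k<m}r_k .\tag{3}$$
The second equality is the weighted AM–GM inequality.

The letters $c,C$ denote positive constants that may change from line to line. They depend on $(\mu,\theta,\alpha,G)$, but not on $T$, $\eta$ or the policy. The history $\mathcal F_t$ includes the policy's random seed.

## 4 Policy Design and Performance Analysis

### 4.1 The Basic Idea

**Definition 1 (Residual time).** The residual time of arm $a$ is
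$$\Phi_a(t)=\frac1{\mu_a}\sum_{n\ge S_a(t)}\frac1{F(n+\theta_a)} .$$
Its *lag* is $D_a=\Phi_a-\Phi_1$.

For $F(x)=x^\alpha$ and $S_a\ge1$,
$$\Phi_a=\frac{S_a^{1-\alpha}}{(\alpha-1)\mu_a}+O(S_a^{-\alpha}).\tag{4}$$

**Lemma 1 (Conservation).** *Under any policy,*
$$\mathbb E[\Phi_a(t)-\Phi_a(t-1)\mid\mathcal F_{t-1}]=-\frac{p_a(t)}{F_a(t-1)}=-\frac{1-g_t}{W(t-1)}-\frac{g\,\mathbf 1\{U_t=a\}}{F_a(t-1)} .\tag{5}$$
*In particular, the lags are martingales while no payment is made.*

*Proof.* The residual time drops by $1/(\mu_aF_a(t-1))$ with probability $\mu_ap_a(t)$ and is otherwise unchanged. Now use (1). ∎

**Remark 1.** Here is the heuristic behind our rates. If arm 1 wins, then $\Phi_1\to0$, so the lag of arm $a$ determines its final count. To obtain $(1+O(\eta))L/K_a$ pulls, the lag must be set with precision $\eta L^{1-\alpha}$.

When every arm has about $n$ rewards, the future fluctuation of a lag is about $n^{1/2-\alpha}$, and one payment moves it by about $n^{-\alpha}$. Cancelling the noise therefore costs $\sqrt n$ each time $n$ doubles. It must go on until $n$ reaches
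$$n_*=(L^{\alpha-1}/\eta)^{2/(2\alpha-1)},\tag{6}$$
for a total cost of order $\sqrt{n_*}=\eta^{-1/(2\alpha-1)}L^\kappa$.

**Remark 2.** The index $\rho$ decides whether the lags can reliably be made small in the first place. When arms $1,\dots,k$ have equal residual times, they act like one arm of mean $\nu_k$. Suppose arm $k+1$ has $z$ times as many pulls as this group. Paying for it gives it odds of at least about $\psi_k(z)$ against the group. It can catch up from any position if $\psi_k(z)>z$ for all $z$.

### 4.2 Lower Bounds on the Payment

**Theorem 2 (Lower bounds).** *For every instance there is $c>0$ such that each consistent policy satisfies the following for all large $T$.*

*(a) $\mathbb EN_T\ge cL^\kappa$. If moreover $\eta\in(0,1]$ is fixed and $\mathbb ER_T\le(1+\eta)C^*L$ on this instance for all large $T$, then*
$$\mathbb EN_T\ge c\,\eta^{-1/(2\alpha-1)}L^\kappa .$$

*(b) If $\rho\le1$, then $\mathbb EN_T\ge cL$.*

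**Remark 3.** The proof of (a) bounds $\mathbb E\sum_tg_t$ from below, and it allows any predictable $g_t\in[0,1]$ that does not depend on the means. So (a) holds even if a payment forces the pull. It also bounds $\mathbb E\sum_tb_t$ for variable payments with $G(b_t,t)\le Cb_t$. Under that condition the time-varying payments proposed as future work by Zhou et al. cannot improve the order when $\rho>1$.

*Proof Sketch of Theorem 2.* Low regret confines $D_2(T)$ to a short interval, of length $1/\omega$ say. Its characteristic function at frequency $\omega$ is then bounded away from zero. We track this function by a process that starts near zero and is a martingale in unpaid rounds. A payment changes its expectation by $O(\omega^{-1/(2\alpha-1)})$, whenever it is made. This gives (a).

For (b), with a probability bounded below for all policies, the top $k$ arms take a lead that payments cannot undo. Closing the resulting lag costs $\Omega(L)$. Appendix A has the full proof.

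### 4.3 The Balance-Then-Release Policy

The policy uses the schedule
$$\Lambda=\lceil\ln L\rceil,\qquad n_0=\lceil e^{\sqrt\Lambda}\rceil,\qquad s_j=2^{j+1}\Lambda n_0\ \ (j\ge1),\qquad\tau=\lceil L^2\rceil .$$
Let $J$ be the largest index with $s_J\le L/\Lambda$. From a window of unpaid rounds $u$, the policy estimates $\alpha$ by the maximizer $\hat\alpha$ of
$$Q(\gamma)=\sum_u\Big[\gamma\ln S_{I(u)}(u-1)-\ln\sum_aS_a(u-1)^\gamma\Big].\tag{7}$$

> **Policy 1: Balance-Then-Release** (inputs $T$ and $\eta$)
>
> **1) Calibration Phase:** Pay for each arm for $n_0$ rounds. Freeze the empirical means $\tilde\mu_a$, and label the arms so that $\tilde\mu_1\ge\dots\ge\tilde\mu_m$. For $a\ge2$ put $\tilde K_a=\mathrm{kl}(\tilde\mu_a,\tilde\mu_1)$ and $\ell_a=(1+\eta/2)L/\tilde K_a$. Pay for arm 1 until $T_1(t)\ge t/2$, then leave $n_0$ rounds unpaid. Call the current time $s_0$.
>
> **2) Balancing Phase:** For $j=0,\dots,J-1$, do the following at time $s=s_j$.
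>
> - Compute $\hat\alpha$ from the last $n_0$ rounds if $j=0$, and from the last $s/4$ rounds otherwise.
> - Put $\hat\phi_1=0$ and $\hat\phi_a=\ell_a\big(s/(\tilde\mu_a\ell_a)\big)^{\hat\alpha}$ for $a\ge2$. Define
> $$Z_a(t)=T_a(t)\Big(\frac s{S_a(t)}\Big)^{\hat\alpha}-\hat\phi_a,\qquad v=\frac{1-(1+\eta/8)^{1-\hat\alpha}}2\min_{a\ge2}\hat\phi_a .$$
> - *Sweep.* Let the reference arm $i$ minimize $Z_i(s)$. Give each arm $a\neq i$ one turn, in increasing order. In its turn, pay for $a$ as long as $Z_a(t)-Z_i(t)>(v-v^{1/2}s^{1/4})^+$. After the last turn, pay nothing until $s_{j+1}$.
>
> If a sweep is unfinished at time $3s_{j+1}/4$, *abandon* this phase and pay for arm 1 until time $s_J$.
>
> **3) Self-Sustaining Phase:** Pay nothing between $s_J$ and $\tau$. Then *top up*: for each $a\ge2$, pay for $a$ as long as $T_a<(1+\eta/4)L/\tilde K_a$. At time $2\tau$, stop any top-up and *test* whether every $a\ge2$ satisfies
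> $$T_a\le\Lambda L,\qquad\hat\mu_a<\hat\mu_1-L^{-1/4},\qquad T_a\,\mathrm{kl}(\hat\mu_a,\hat\mu_1-L^{-1/4})\ge L+2\Lambda .$$
> If so, never pay again. Otherwise pay for each arm for $\tau$ rounds, select the arm with the best empirical mean, pay for it until time $\Lambda\tau$, and never pay again.

If an instruction before the test is undefined, or calibration is unfinished at time $s_1/2$, the policy pays nothing until the test. It is arbitrary for the finitely many $T$ for which the schedule does not fit.

**Theorem 3 (Balance-Then-Release).** *For every instance there are $C$ and $T_0$ such that, for all $T\ge T_0$ and $(\ln\ln T)^{-1/2}\le\eta\le1$,*
$$\mathbb ER_T\le(1+\eta)C^*L,\qquad \mathbb EN_T\le\begin{cases}C\,\eta^{-1/(2\alpha-1)}L^\kappa,&\rho>1,\\ CL,&\rho\le1.\end{cases}$$

**Remark 4.** Suppose $\rho>1$. Letting $\eta\to0$ slowly attains the exact Lai–Robbins constant with payment $O(f(T)L^\kappa)$, for any prescribed $f(T)\to\infty$. By Theorem 2(a), no consistent policy attains it with payment $O(L^\kappa)$.

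*Proof Sketch of Theorem 3.* Up to scaling, $Z_a$ estimates the residual time minus its target. If $\rho>1$, the first sweep brings the arms into balance one at a time. Each later sweep removes the noise of one epoch, at expected cost $O(\sqrt{s_j})$. Beyond $n_*$, the increase in the tolerance outweighs the noise, so payments become rare. After release, the lags barely move and produce the target counts. The test makes a wrong commitment improbable at level $1/T$. Appendix B has the full proof.

### 4.4 What the Agent Must Know

**Theorem 4 (Unknown horizon or shape).** *Fix any $\mu,\theta,\alpha$ and $G$, whatever the value of $\rho$.*

*(a) A consistent policy whose rule does not depend on $T$ has $\mathbb EN_T\ge cL$ for all large $T$.*

*(b) Let $\delta_0\in(0,1]$. Suppose one policy is consistent for every increasing $F$ with $x^\alpha\le F(x)\le(1+\delta_0)x^\alpha$. Then $\limsup_T\mathbb EN_T/L>0$ for some such $F$.*

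*Proof Sketch of Theorem 4.* An anytime policy lets arm 1 pull ahead before the exploration needed for horizon $T$ is complete. If $F$ is unknown, the lags depend on values of $F$ that have not yet affected any observation. In both cases a large lag must be closed late. Appendix C has the full proof.

## 5 Examples

The table evaluates (3); these are not simulations. The first three rows are settings used in the experiments of Zhou et al. (2021).

| Means | $\alpha$ | $G$ | $\rho$ | Optimal payment for $O(\log T)$ regret |
|---|---|---|---|---|
| $(0.5,0.3)$ | 1.5 | 1.5 | 2.39 | $\Theta((\log T)^{1/4})$ |
| $(0.6,0.4,0.2)$ | 1.5 | 1.2 | 1.85 | $\Theta((\log T)^{1/4})$ |
| $(0.6,0.4,0.2)$ | 2 | 1.2 | 1.95 | $\Theta((\log T)^{1/3})$ |
| $(0.5,0.1)$ | 1.5 | 1.5 | 0.80 | $\Theta(\log T)$ |
| $(0.5,0.3,0.1)$ | 1.5 | 1.5 | 1.42 | $\Theta((\log T)^{1/4})$ |

Rows 1 and 4 show that a larger gap, which makes learning easier, can raise the order of the payment. Rows 4 and 5 show that adding a suboptimal arm can lower it. The new arm draws users away from the leader, which lets the weakest arm catch up.

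## 6 Conclusion

For power feedback, the optimal payment is $\Theta((\log T)^\kappa)$ if $\rho>1$ and $\Theta(\log T)$ otherwise. The results are asymptotic. Our schedule needs very large horizons, and the constant in Theorem 2(b) can be small. The leading constant of the payment and the design of a policy for moderate horizons remain open.

# Supplementary Material

Throughout, the $n$-th pull of arm $a$ returns $X_{a,n}$, where these variables are independent and $X_{a,n}\sim\mathrm{Bernoulli}(\mu_a)$.

## A Proof of Theorem 2

We use four lemmas, proved in Sections A.1–A.4. The first is due to Lai and Robbins. We include their argument because our policies may depend on $T$.

**Lemma 5.** *Let $F$ be arbitrary and the policy consistent. Put $c_0=\min_{a\ge2}\mu_a/(2K_a)$. For every $\delta\in(0,1)$, with probability tending to one,*
$$T_a(T)\ge(1-\delta)L/K_a\ \ (a\ge2),\qquad S_1(T)\ge\mu_1T/2,\qquad\min_aS_a(T)\ge c_0L .$$

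For $\omega\ge1$, put $h_a(n)=\mu_aF(n+\theta_a)$ and
$$H(t)=\prod_{n\ge S_2(t)}\Big(1-\frac{\mathrm i\omega}{h_2(n)}\Big)^{-1}\prod_{n\ge S_1(t)}\Big(1+\frac{\mathrm i\omega}{h_1(n)}\Big)^{-1}.\tag{8}$$

**Lemma 6.** *Every policy satisfies $|\mathbb EH(T)|\le C\omega^{-1/(2\alpha-1)}(1+\mathbb EN_T)$.*

Call arm $a$ *$(n,\delta)$-behind* at time $t$ if $S_a(t)\ge n$ and $\Phi_a(t)-\Phi_i(t)\ge\delta n^{1-\alpha}$ for some arm $i$. Let $E(n,\delta)$ be the event that some arm is $(n,\delta)$-behind at some time $t\le T$.

**Lemma 7.** *For every $\delta>0$ there is $\varepsilon=\varepsilon(\delta,\mu,\alpha)\in(0,c_0)$ with the following property. Let $x^\alpha\le F(x)\le2x^\alpha$, let the policy be consistent, and let $T$ be large. If $1\le n\le\varepsilon L$ and $\mathbb P(E(n,\delta))\ge\delta$, then $\mathbb EN_T\ge\delta^2n/2$.*

**Lemma 8.** *Suppose $\rho\le1$, and let $(k,z_0)$ attain the minimum in (3). Put $x(t)=\sum_{a\le k}T_a(t)$ and $y(t)=t-x(t)$. There is $p_0>0$ such that, for every policy and horizon,*
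$$\mathbb P\big(y(t)\le z_0x(t)\text{ for all }t\le T\big)\ge p_0 .$$

**Part (a).** Suppose a deterministic interval of length $1/\omega$, with $\omega$ a fixed multiple of $L^{\alpha-1}$, contains $D_2(T)$ with probability at least $0.8$. Centering at its midpoint gives
$$|\mathbb Ee^{\mathrm i\omega D_2(T)}|\ge0.8\cos(1/2)-0.2>1/2 .$$
All factors in (8) have modulus at most one, and $|(1-\mathrm ix)^{-1}-e^{\mathrm ix}|\le2x^2$ for real $x$. So when $\min_aS_a(T)\ge c_0L$,
$$|H(T)-e^{\mathrm i\omega D_2(T)}|\le C\omega^2L^{1-2\alpha}=o(1).$$
Lemma 5 now gives $|\mathbb EH(T)|\ge1/2-o(1)$, and Lemma 6 gives $\mathbb EN_T\ge c\,\omega^{1/(2\alpha-1)}$ for large $T$.

It remains to find the interval. By Lemma 5 and (4), $|D_2(T)|\le CL^{1-\alpha}$ with probability tending to one. This proves the first bound.

For the second, put $\zeta_a=K_aT_a(T)/L-1\ge-1$. Lemma 5 gives $\mathbb E\zeta_a^-\to0$, and the regret assumption gives $\sum_{a\ge2}(\Delta_a/K_a)\mathbb E\zeta_a\le\eta C^*$. Hence $\mathbb E|\zeta_2|\le C\eta$ for large $T$. With probability at least $0.9-o(1)$ we therefore have $|\zeta_2|\le10C\eta$ and $\zeta_2\ge-1/2$. By (4), Lemma 5 and the strong law,
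$$L^{\alpha-1}D_2(T)-\frac{K_2^{\alpha-1}}{(\alpha-1)\mu_2^\alpha}(1+\zeta_2)^{1-\alpha}\to0\quad\text{in probability}.$$
The function $(1+\zeta)^{1-\alpha}$ is Lipschitz on $[-1/2,\infty)$. So an interval of length $C\eta L^{1-\alpha}$ suffices.

**Part (b).** Take $k$ and $z_0$ as in Lemma 8. Minimality gives $\psi_k'(z_0)=\psi_k(z_0)/z_0=\rho$, so
$$r_k^\alpha z_0^{\alpha-1}=\frac\rho{\alpha(1+G)}<\frac12 .$$
Let $n=\lfloor\varepsilon L\rfloor$ with $0<\varepsilon<c_0$, and let $\sigma$ be the first time that $S_{k+1}=n$. With probability at least $p_0-o(1)$, we have $\sigma\le T$ and $T_{k+1}(\sigma)\le z_0x(\sigma)$.

The numbers $(\nu_k/\mu_i)^\beta$, $i\le k$, sum to one. So at time $\sigma$ some $i\le k$ has $T_i\ge(\nu_k/\mu_i)^\beta x$, that is, $\mu_i^\alpha T_i^{\alpha-1}\ge\nu_k^\alpha x^{\alpha-1}$. Both $T_i$ and $T_{k+1}$ are at least $cn$. By the strong law and (4), outside an event of probability $o(1)$,
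$$\frac{\Phi_i}{\Phi_{k+1}}=(1+o(1))\frac{\mu_{k+1}^\alpha T_{k+1}^{\alpha-1}}{\mu_i^\alpha T_i^{\alpha-1}}\le(1+o(1))\,r_k^\alpha z_0^{\alpha-1}\le\frac12 .$$
Thus $\mathbb P(E(n,\delta))\ge\delta$ for large $T$, with $\delta>0$ independent of $\varepsilon$. Choose $\varepsilon$ as in Lemma 7 and apply that lemma. ∎

### A.1 Proof of Lemma 5

Given the past, the law of $I(t)$ does not depend on the means. So likelihood ratios involve only the rewards.

Fix $a\ge2$ and put $n=(1-\delta)L/K_a$. Let $\mathbb P'$ be the law obtained by raising $\mu_a$ to $\mu'\in(\mu_1,1)$, chosen so that $(1-\delta)\mathrm{kl}(\mu_a,\mu')/K_a<1-\delta/2$. By the strong law, with $\mathbb P$-probability $1-o(1)$ the log-likelihood ratio of the first $l$ rewards of arm $a$ is at most $(1-\delta/2)L$ for all $l\le n$. Hence
$$\mathbb P(T_a(T)<n)\le o(1)+T^{1-\delta/2}\,\mathbb P'(T_a(T)<n)\le o(1)+\frac{T^{1-\delta/2}\,\mathbb E'R_T}{(\mu'-\mu_1)(T-n)}=o(1).$$
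Consistency also gives $T_1(T)/T\to1$ in probability. The claims about $S_a(T)$ follow from the strong law. ∎

### A.2 Proof of Lemma 6

A reward of arm 2 multiplies $H$ by $1-\mathrm i\omega/h_2(S_2)$. A reward of arm 1 multiplies it by $1+\mathrm i\omega/h_1(S_1)$. With $H$ and the weights evaluated at time $t-1$, equation (5) gives
$$\mathbb E[H(t)-H(t-1)\mid\mathcal F_{t-1}]=\mathrm i\omega H\Big(\frac{p_1(t)}{F_1}-\frac{p_2(t)}{F_2}\Big)=\mathrm i\omega Hg_t\Big(\frac{\mathbf 1\{U_t=1\}}{F_1}-\frac{\mathbf 1\{U_t=2\}}{F_2}\Big).$$
Put $n_\omega=\omega^{2/(2\alpha-1)}$. Fix $a\in\{1,2\}$ and let $s=S_a+1$. The first $2s$ factors belonging to arm $a$ have $h_a(n)\le Cs^\alpha$. By Bernoulli's inequality,
$$|H|\le(1+c\omega^2s^{-2\alpha})^{-s}\le(1+c\omega^2s^{1-2\alpha})^{-1}\le C\min\{1,(s/n_\omega)^{2\alpha-1}\}.$$
Also $\omega/F_a\le C\omega s^{-\alpha}=Cn_\omega^{-1/2}(n_\omega/s)^\alpha$. Since $2\alpha-1\ge\alpha$, it follows that $\omega|H|/F_a\le Cn_\omega^{-1/2}$ in every state. The case $s=1$ of the display gives $|H(0)|\le Cn_\omega^{-1/2}$. Summing over $t$ proves the lemma. ∎

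### A.3 Proof of Lemma 7

Write $E=E(n,\delta)$. Let $\sigma$ be the first time at which an arm is behind, and let $(a,i)$ be a witnessing pair chosen at that time. By (5), after $\sigma$ the drift of $\Phi_a-\Phi_i$ is at least $-n^{-\alpha}\mathbf 1\{U_t\ne0\}$. Since $\Phi_i\ge0$,
$$\mathbb E[\mathbf 1_E\Phi_a(T)]\ge\delta n^{1-\alpha}\mathbb P(E)-n^{-\alpha}\mathbb EN_T .$$
On $E$ we have $\Phi_a(T)\le C\max\{n,\min_lS_l(T)\}^{1-\alpha}$, with $C$ depending only on $\mu$ and $\alpha$. Lemma 5 therefore gives
$$\mathbb EN_T\ge n\big(\delta^2-C(\varepsilon/c_0)^{\alpha-1}-o(1)\big).$$
Take $\varepsilon$ small. ∎

### A.4 Proof of Lemma 8

Put $q_0=z_0/(1+z_0)$ and
$$f(q)=g+(1-g)\frac{(r_kq)^\alpha}{(r_kq)^\alpha+(1-q)^\alpha},\qquad\text{so that}\qquad\frac{f(q)}{1-f(q)}=\psi_k\Big(\frac q{1-q}\Big).$$
If $\rho<1$, then $f(q_0)<q_0$. If $\rho=1$, then $f(q_0)=q_0$ and $f'(q_0)=1$. In both cases $f(q_0-v)\le q_0-v+Cv^2$ for small $v>0$.

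Let $E_1$ be the event that $|\sum_{l\le n}(X_{a,l}-\mu_a)|\le C'n^{0.6}$ for all $a$ and $n$. By Hoeffding's inequality it has positive probability for large $C'$.

Hölder's inequality gives $\nu_kx\le(\sum_{a\le k}(\mu_aT_a)^\alpha)^{1/\alpha}$. So on $E_1$, by the triangle inequality for the $\ell_\alpha$ norm,
$$\Big(\sum_{a\le k}F_a(t)\Big)^{1/\alpha}\ge\nu_kx(t)-Ct^{0.6},\qquad\Big(\sum_{a>k}F_a(t)\Big)^{1/\alpha}\le\mu_{k+1}y(t)+Ct^{0.6}.$$
Let $t_0$ be a large constant. If $E_1$ holds, $t\ge t_0$ and $y(t)\le q_0t-t^{2/3}$, then whatever the agent does,
$$\sum_{a>k}p_a(t+1)\le f(q_0-t^{-1/3})+Ct^{-0.4}\le q_t:=q_0-\tfrac56t^{-1/3}.$$
We may also assume $q_0t_0\ge\frac54t_0^{2/3}$. Then $\sum_{u=t_0}^{t-1}q_u\le q_0t-\frac54t^{2/3}$ for all $t\ge t_0$.

Realize the process with independent uniform variables $Y_t$, so that $I(t)>k$ exactly when $Y_t\le\sum_{a>k}p_a(t)$. Further independent randomness selects the arm within its group. Let $E_2$ be the event that
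$$\sum_{u=t_0}^{t-1}\big(\mathbf 1\{Y_{u+1}\le q_u\}-q_u\big)\le\tfrac14t^{2/3}\quad\text{for all }t>t_0 .$$
Its probability is at least $1-\sum_{t>t_0}e^{-t^{1/3}/8}$, which is positive for large $t_0$.

There is $c'>0$ such that $p_1(t)\ge c'$ for all $t\le t_0$, all histories and all actions. Let $E_3$ be the event that $Y_t>1-c'$ for all $t\le t_0$.

The three events are independent, have positive probability, and do not involve the policy. On their intersection $y(t_0)=0$, and induction gives $y(t)\le q_0t-t^{2/3}$ for all $t\ge t_0$. In particular, $y\le z_0x$ at all times. ∎

## B Proof of Theorem 3

In this appendix $T$ is large. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\eta$, in $j$, and over the sample paths considered. Note that $n_0=L^{o(1)}$, while $n_0$ exceeds every fixed power of $\Lambda$.

**Noise.** Define
$$\xi(t)=1+\max_a\max_{n\le t}\max\Big\{\Big|\sum_{l\le n}(X_{a,l}-\mu_a)\Big|,\ \Big|T_a(n)-\sum_{u\le n}p_a(u)\Big|\Big\}.$$
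The maximal Azuma–Hoeffding inequality gives
$$\mathbb P\big(\xi(t)>1+x\sqrt t\big)\le4me^{-x^2/2}.\tag{9}$$
So the event $\mathcal E_0=\{\xi(t)\le\Lambda\sqrt t\text{ for }1\le t\le2\tau\}$ has probability $1-o(L^{-3})$.

On $\mathcal E_0$, each arm has at least $n_0/2$ pulls at time $mn_0$. From then until $2\tau$, all empirical means are within $2\Lambda/\sqrt{n_0}=o(\eta)$ of the true means. In particular the policy's labels sort the true means, and we use these labels on $\mathcal E_0$. Also $\tilde K_a=(1+o(\eta))K_a$, and during this period
$$(\alpha-1)\Phi_a=(1+o(\eta))\,\mu_a^{-\alpha}T_a^{1-\alpha}.\tag{10}$$

Let $h(u)$ be monotone on $s<u\le t$, with $|h|\le\bar h$. Summation by parts gives, on every sample path,
$$\begin{aligned}\sum_{s<u\le t}h(u)\big(\mathbf 1\{I(u)=a\}-p_a(u)\big)&=O(\bar h\,\xi(t)),\\ \sum_{s<u\le t}h(u)\big(S_a(u)-S_a(u-1)-\mu_ap_a(u)\big)&=O(\bar h\,\xi(t)).\end{aligned}\tag{11}$$

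**The quantities being estimated.** Put $\phi_1=0$ and $\phi_a=\tilde\mu_a^{-\alpha}\ell_a^{1-\alpha}$ for $a\ge2$. Define
$$V_a(t)=(\alpha-1)\Phi_a(t)-\phi_a,\qquad\mathrm{sp}(t)=\max_aV_a(t)-\min_aV_a(t),$$
$$\bar\eta=1-(1+\eta/8)^{1-\alpha},\qquad w=\frac{\bar\eta}2\min_{a\ge2}\phi_a,\qquad w_j=\Big(w-\sqrt{w\,s_j^{1/2-\alpha}}\Big)^+,\qquad e_j=\frac{\xi(s_{j+1})}{s_j^{\alpha}}.$$
Here $\bar\eta\asymp\eta$. On $\mathcal E_0$ we have $\phi_a\asymp L^{1-\alpha}$ for $a\ge2$, and $w\asymp n_*^{1/2-\alpha}$. Since $s_{j+1}\le L/\Lambda$ and $s_{j+1}\le4\Lambda s_j$, we also have on $\mathcal E_0$
$$\phi_a+w+e_j=o(s_{j+1}^{1-\alpha})\qquad(0\le j<J).\tag{12}$$

Suppose $\min_aS_a(s)\ge cs$. Applying (11) with $h(u)=1/F_a(u-1)$ and using (5) gives, for $t\ge s$,
$$V_a(t)=V_a(s)-M(t)-P_a(t)+O(\xi(t)s^{-\alpha}),\qquad P_a(t)=(\alpha-1)g\sum_{s<u\le t}\frac{\mathbf 1\{U_u=a\}}{F_a(u-1)},\tag{13}$$
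where $M(t)$ does not depend on $a$.

*Epoch $j$* is the interval $(s_j,s_{j+1}]$. Call it *regular* if its sweep is started, $\min_aS_a(s_j)\ge c_1s_j$, and its estimate satisfies $|\hat\alpha-\alpha|\le C_1\xi(s_j)/s_j$. The constants $c_1,C_1$ are supplied by Steps 1 and 2 below.

We use four more lemmas, proved in Sections B.1–B.4.

**Lemma 9 (Unpaid evolution).** *Let arm 1 be the best arm and let $a\ge2$. Let $\sigma\le\sigma'\le T$ be stopping times with no payment in $(\sigma,\sigma']$. Let $n\ge C$ be an $\mathcal F_\sigma$-measurable integer. Conditionally on $\mathcal F_\sigma$:*

*(a) If $S_a(\sigma),S_1(\sigma)\ge n$ and $0<x\le\sqrt n$, then $\sup_{\sigma\le t\le\sigma'}|D_a(t)-D_a(\sigma)|\le xn^{1/2-\alpha}$ with probability at least $1-2e^{-cx^2}$.*

*(b) If $S_a(\sigma)\le n\le S_1(\sigma)$, then $S_a(\sigma')\le Cn$ with probability at least $1-2e^{-cn}$. The expectation of $T_a(\sigma')-T_a(\sigma)$ is at most $Cn^\alpha S_1(\sigma)^{1-\alpha}+CTe^{-cn}$.*

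**Lemma 10 (Estimating $\alpha$).** *Let $(s',s]$ be an unpaid window with $n_0\le s\le L$ and $\min_aS_a(s')\ge cs$. Suppose $|\ln(S_1/S_2)|\ge c$ at the start of at least $cs$ of its rounds. On $\mathcal E_0$, the function (7) has a unique maximizer, and $|\hat\alpha-\alpha|\le C\xi(s)/s$.*

**Lemma 11 (One sweep).** *On $\mathcal E_0$, consider a regular epoch $j$ with reference arm $i$, and take $s=s_j$ in (13). Until the epoch ends or the phase is abandoned:*

*(a) $s^{-\alpha}Z_a(t)=V_a(t)+O(e_j)$ for all $a$;*

*(b) $P_a(t)\le(\mathrm{sp}(s_j)-w_j+Ce_j)^+$ for all $a$;*

*(c) once the turn of arm $a$ is over, $-Ce_j\le V_a(t)-V_i(t)\le w_j+Ce_j$.*

**Lemma 12 (The first sweep).** *If $\rho>1$, then on $\mathcal E_0$ the sweep of epoch 0 finishes by time $Cn_0$, and so is not abandoned.*

**Step 1: Calibration.** Work on $\mathcal E_0$. While arm 1 is being paid for, $T_1(t)\ge g(t-mn_0)-\xi(t)$. Since $g>1/2$, it has half of the pulls by time $Cn_0$. At that moment,
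$$S_1\ge(1+c)S_a\qquad\text{and}\qquad D_a\ge cn_0^{1-\alpha}\qquad\text{for all }a\ge2 .$$
With a smaller $c$, the first inequality persists for $cn_0$ rounds, because each count changes by at most one per round. The second persists through the unpaid window, by (13).

Lemma 10 now shows that epoch 0 is regular, with $s_0\le Cn_0$. By Lemma 11(a) and (12), its reference arm is arm 1.

**Step 2: Balance is maintained.** Still on $\mathcal E_0$, suppose epoch $j$ is regular and its sweep finishes. Put $s=s_{j+1}$. Lemma 11(c) gives
$$\mathrm{sp}(t)\le w_j+Ce_j\qquad(3s/4\le t\le s).\tag{14}$$
By (12), the residual times differ by $o(s^{1-\alpha})$ throughout this window. They are all at least $cs^{1-\alpha}$, and that of the most pulled arm is at most $Cs^{1-\alpha}$. So (4) gives, throughout the window,
$$\min_aS_a\ge cs,\qquad S_2/S_1=(\mu_1/\mu_2)^{1/(\alpha-1)}+o(1).$$
For large $T$ these constants do not depend on $c_1$ or $C_1$. By Lemma 10, the next epoch, if there is one, is regular with constants independent of $j$.

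Now let $j\ge1$, and let $N^{(j)}$ be the number of payments in sweep $j$. Each payment raises some $P_a$ by at least $cs_j^{-\alpha}$. Lemma 11(b), together with (14) for epoch $j-1$, gives
$$N^{(j)}\le Cs_j^\alpha\big(C(e_{j-1}+e_j)-(w_j-w_{j-1})\big)^+ .\tag{15}$$
This is $o(s_j)$ by (12), so the sweep finishes in time. By induction, on $\mathcal E_0$ only sweep 0 can be abandoned. By Lemma 12, this does not happen when $\rho>1$.

**Step 3: The cost of balancing.** Calibration and sweeps 0 and 1 use at most $s_2=L^{o(1)}$ payments. For $j\ge2$, (15) and $w_j\ge w_{j-1}$ give $N^{(j)}\le C\xi(s_{j+1})$ on $\mathcal E_0$.

If $s_j\ge C_2n_*$ for a large constant $C_2$, then $s_{j-1}^{1/2-\alpha}\le w$. In that case
$$s_j^\alpha(w_j-w_{j-1})\ge c\,s_j^\alpha\sqrt{w\,s_j^{1/2-\alpha}}\ge c\sqrt{s_j}\,(s_j/n_*)^{(2\alpha-1)/4}\ge c\sqrt{s_j}\,(s_j/n_*)^{1/4}.$$
Substituting in (15) and integrating the tail bound (9) gives
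$$\mathbb E\Big[\mathbf 1_{\mathcal E_0}\sum_{j\ge2}N^{(j)}\Big]\le C\sum_{s_j<C_2n_*}\sqrt{s_j}+C\sum_{s_j\ge C_2n_*}\sqrt{s_j}\,e^{-c\sqrt{s_j/n_*}}\le C\sqrt{n_*}.$$

**Step 4: Release.** We remove from $\mathcal E_0$ a few events of probability $o(L^{-3})$. Each probability bound is applied conditionally on the observed history, and only then intersected with $\mathcal E_0$.

*Suppose balancing was completed.* Then $\min_aS_a(s_J)\ge cs_J$ and $s_J\asymp L/\Lambda$. Apply Lemma 9(a) on $(s_J,\tau]$ with $x=\Lambda$. Both $\Lambda s_J^{1/2-\alpha}$ and $e_{J-1}$ are $o(\eta L^{1-\alpha})$. So by (14), outside an event of probability $Ce^{-c\Lambda^2}$,
$$|(\alpha-1)D_a(\tau)-\phi_a|\le\big(\tfrac12+o(1)\big)\bar\eta\,\phi_a\qquad(a\ge2).$$
In particular $\Phi_a(\tau)\ge cL^{1-\alpha}$, so $T_a(\tau)\le CL$. It follows that $T_1(\tau)\ge\tau/2$ and $\Phi_1(\tau)=o(\eta L^{1-\alpha})$.

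Now (10) gives $|(T_a(\tau)/\ell_a)^{1-\alpha}-1|\le\bar\eta$. Since $1+\bar\eta\le(1-\bar\eta)^{-1}$, the ratio $T_a(\tau)/\ell_a$ lies between $(1+\eta/8)^{-1}$ and $1+\eta/8$. Hence
$$(1+\eta/4)L/\tilde K_a\le T_a(\tau)\le(1+3\eta/4)L/\tilde K_a,$$
and no top-up payment is made.

*Suppose sweep 0 was abandoned.* Arm 1 is paid for from time $o(s_J)$ until $s_J$, so $T_1(s_J)>s_J/2$. Hence $n=S_1(s_J)\ge cs_J$ exceeds every other $S_a(s_J)$. By Lemma 9(b), $T_a(\tau)\le Cs_J=o(L)$ for all $a\ge2$, outside an event of probability $Ce^{-cL/\Lambda}$.

On $\mathcal E_0$ the top-up takes $O(\Lambda L)$ rounds, so it finishes before $2\tau$. Each of its payments produces the desired pull with probability at least $g$. So its expected cost, on the event that $\tilde K_a\ge K_a/2$ for all $a\ge2$, is at most $CL$.

*In both cases,* $S_1(\tau)\ge c\tau$. Call a pull of an arm $a\ge2$ in $(\tau,2\tau]$ *stray* if $U_t\ne a$. While all these arms have $T_a\le\Lambda L$, a round produces a stray pull with probability at most $C(\Lambda/L)^\alpha$.

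The number of stray pulls in this period is thus dominated by a binomial variable of mean $C\Lambda^\alpha L^{2-\alpha}=o(L/\Lambda)$. It exceeds $L/\Lambda$ with probability at most $e^{-L/\Lambda}$. If it does not, the level $\Lambda L$ is never reached.

We obtain an event $\mathcal E\subseteq\mathcal E_0$ of probability $1-o(L^{-3})$ on which
$$(1+\eta/4)L/\tilde K_a\le T_a(2\tau)\le(1+3\eta/4)L/\tilde K_a+L/\Lambda\qquad(a\ge2).$$
On $\mathcal E$ the divergence in the test is $(1+o(\eta))\tilde K_a$, so the test passes. Also on $\mathcal E$,
$$R_{2\tau}\le\big(1+3\eta/4+o(\eta)\big)C^*L .\tag{16}$$

The policy never makes more than $\Lambda\tau$ payments, so $\mathcal E^c$ contributes $o(1)$ to $\mathbb EN_T$. Together with Steps 2 and 3, this proves both payment bounds. Likewise, $\mathcal E^c$ contributes $o(1)$ to $\mathbb ER_{2\tau}$.

**Step 5: Regret after the test.** We no longer assume $\mathcal E_0$. Arm 1 denotes the true best arm, and $\hat a$ denotes the arm that the policy labeled first. If the test passes, then $T_{\hat a}(2\tau)\ge\tau$. By Hoeffding's inequality, outside an event of probability $o(1/T)$, every empirical mean based on at least $\tau/2$ pulls is within $L^{-1/4}$ of the truth.

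*The test passes and $\hat a\ne1$.* Outside that event, $\hat\mu_1<\hat\mu_{\hat a}-L^{-1/4}<\mu_1$. So for some $n\le\Lambda L$, the mean $\bar X_n$ of the first $n$ rewards of arm 1 satisfies $\bar X_n<\mu_1$ and $n\,\mathrm{kl}(\bar X_n,\mu_1)\ge L+2\Lambda$. By Chernoff's bound this has probability at most $\Lambda Le^{-L-2\Lambda}=o(1/T)$. This case contributes $o(1)$ to the regret.

*The test passes and $\hat a=1$.* Outside an event of probability $o(1/T)$, we have $S_1(2\tau)\ge c\tau$. Lemma 9(b) with $n=\lceil\Lambda L\rceil$ bounds the expected further regret by $C\Lambda^\alpha L^{2-\alpha}+o(1)=o(\eta L)$.

*The test fails.* This has probability $o(L^{-3})$. Outside an event of probability $o(1/T)$, each arm then receives at least $\tau/2$ pulls, arm 1 is selected, and it has more than half of all pulls at time $\Lambda\tau$. The bounds on the pulls follow from Azuma's inequality and $g>1/2$. Then $n=S_1(\Lambda\tau)\ge c\tau$ exceeds every other $S_a(\Lambda\tau)$. By Lemma 9(b), the conditional expected regret is $O(\Lambda\tau)$. This case contributes $o(1)$.

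Adding these contributions to (16) gives $\mathbb ER_T\le(1+\eta)C^*L$. ∎

### B.1 Proof of Lemma 9

(a) By Lemma 1, the increments $d_t$ of $D_a$ are martingale differences. Each term of the two series defining $D_a$ is removed at most once. So on every path, $|d_t|\le Cn^{-\alpha}$ and $\sum_td_t^2\le Cn^{1-2\alpha}$.

Take $\lambda=\pm c'xn^{\alpha-1/2}$ with $c'$ small, so that $|\lambda d_t|\le1/2$. Then $\prod_t(1+\lambda d_t)$ is a nonnegative martingale of mean one, and it is at least $\exp(\lambda\sum d_t-\lambda^2\sum d_t^2)$. Ville's maximal inequality bounds each one-sided probability by $\exp(-c'x^2+Cc'^2x^2)\le e^{-cx^2}$.

(b) Consider the first time in $[\sigma,\sigma']$ at which $S_a=n$, if there is one. At that time $D_a\ge2cn^{1-\alpha}$, by (4) and $\mu_a<\mu_1$. Apply (a) from there with $x=c\sqrt n$. With the stated probability, $\Phi_a\ge D_a\ge cn^{1-\alpha}$ until $\sigma'$, so $S_a(\sigma')\le Cn$.

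When $S_a(\sigma')\le Cn$, we have
$$S_a(\sigma')-S_a(\sigma)\le Cn^\alpha\big(\Phi_a(\sigma)-\Phi_a(\sigma')\big).$$
By Lemma 1, the nonnegative variable $\Phi_a(\sigma)-\Phi_a(\sigma')$ has the same conditional expectation as $\Phi_1(\sigma)-\Phi_1(\sigma')$. The latter is at most $CS_1(\sigma)^{1-\alpha}$. The exceptional event contributes at most $2Te^{-cn}$. Finally, $S_a-\mu_aT_a$ is a martingale, which converts expected rewards into expected pulls. ∎

### B.2 Proof of Lemma 10

Let $\pi_a(u)=S_a(u-1)^\alpha/\sum_iS_i(u-1)^\alpha$. In the window, $\pi_a(u)=p_a(u)+O(1/s)$, and $\ln(S_a(u-1)/s)$ is bounded and monotone. So by (11),
$$Q'(\alpha)=\sum_a\sum_u\big(\mathbf 1\{I(u)=a\}-\pi_a(u)\big)\ln\frac{S_a(u-1)}s=O(\xi(s)).$$
The quantity $-Q''(\gamma)$ is the sum over rounds of the variance of $\ln S_a$ under weights proportional to $S_a^\gamma$. Thus $Q$ is concave. For $|\gamma-\alpha|\le1$ all normalized weights are at least $c$, so the hypothesis on $S_1/S_2$ gives $-Q''(\gamma)\ge cs$. Since $\xi(s)/s\le\Lambda/\sqrt{n_0}=o(1)$, the claim follows. ∎

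### B.3 Proof of Lemma 11

Suppose $x\ge cs$ and $0\le n\le Cx$. For $\gamma$ near $\alpha>1$, the derivative of $n(s/x)^\gamma$ in $\gamma$ has absolute value at most
$$Cs\,(s/x)^{\gamma-1}|\ln(s/x)|\le Cs .$$
So replacing $\hat\alpha$ by $\alpha$ changes such an expression by $O(\xi(s))$.

This applies to both terms of $Z_a$. It also applies to $v$, which is half of a minimum of differences of two such expressions, with $n=\ell_a$ and $n=(1+\eta/8)\ell_a$. By (4), $T_aS_a^{-\alpha}=(\alpha-1)\Phi_a+O(\xi(t)s^{-\alpha})$. This proves (a), and it shows that $s^{-\alpha}v=w+O(e_j)$.

The map $v\mapsto(v-v^{1/2}s^{1/4})^+$ is 1-Lipschitz on $[0,\infty)$. So $s^{-\alpha}$ times the tolerance used in the sweep equals $w_j+O(e_j)$.

Put $x_a=V_a(s)-V_i(s)$. The choice of $i$ gives $-Ce_j\le x_a\le\mathrm{sp}(s)$. Since $P_i=0$, part (a) and (13) show that both $V_a(t)-V_i(t)$ and $s^{-\alpha}(Z_a(t)-Z_i(t))$ equal
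$$x_a-P_a(t)+O(e_j).$$
A payment for $a$ is therefore made only when $P_a\le x_a-w_j+Ce_j$. It raises $P_a$ by at most $Cs^{-\alpha}\le Ce_j$. So at all times, either $P_a=0$ or $P_a\le x_a-w_j+Ce_j$. This proves (b) and the lower bound in (c).

When the turn of $a$ ends, $x_a-P_a\le w_j+Ce_j$, and $P_a$ is constant for the rest of the epoch. This proves the upper bound in (c). ∎

### B.4 Proof of Lemma 12

By Step 1, the reference arm is arm 1 and $s_0\le Cn_0$. We show by induction on $k$ that the turn of arm $k+1$ ends by time $Cn_0$.

Suppose this turn starts at time $s\le Cn_0$ and is still running at a time $t\le3s_1/4$. Put $x=\sum_{a\le k}T_a$ and $y=T_{k+1}$.

All residual times are at least $cs_1^{1-\alpha}$ during epoch 0. So Lemma 11 and (12) give $\Phi_a=(1+o(1))\Phi_1$ for $a\le k$ throughout $[s,t]$. As the turn is still running, they also give $\Phi_{k+1}(t)\ge(1-o(1))\Phi_1(t)$. By (10),
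$$T_a=(1+o(1))(\nu_k/\mu_a)^\beta x\quad(a\le k),\qquad\sum_{a\le k}F_a=(1+o(1))(\nu_kx)^\alpha,\qquad y(t)\le Cx(t).$$
Let $\delta=(\rho-1)/2$. In each round $u\in(s,t]$, with counts and weights evaluated at $u-1$, equations (1) and (3) give
$$\frac{p_{k+1}(u)}{\sum_{a\le k}p_a(u)}=\frac{GW+F_{k+1}}{\sum_{a\le k}F_a}\ge G+(1+G)\frac{F_{k+1}}{\sum_{a\le k}F_a}\ge(1-o(1))\,\psi_k(y/x)\ge(1+\delta)\frac yx .$$
Thus $p_{k+1}(u)/y(u-1)\ge(1+\delta)\sum_{a\le k}p_a(u)/x(u-1)$.

Sum over $u$, and apply (11) with the weights $1/x$ and $1/y$. Since $x,y\ge n_0/2$ and $\xi(s_1)=o(n_0)$, we get
$$\ln\frac{y(t)}{y(s)}\ge(1+\delta)\ln\frac{x(t)}{x(s)}-o(1).$$
We have $y(t)\le Cx(t)$ and $x(s)\le Cy(s)$, so the left side is at most $\ln(x(t)/x(s))+C$. Hence $x(t)\le Cx(s)$, and so $y(t)\le Cn_0$.

On the other hand, $y(t)\ge g(t-s)-o(n_0)$. Therefore $t\le Cn_0$. There are only $m-1$ turns and $s_1=4\Lambda n_0$, so the sweep finishes before its deadline. ∎

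## C Proof of Theorem 4

**Part (a).** Let $n=\lfloor\varepsilon L\rfloor$ with $0<\varepsilon<c_0$, and let $t=\lceil2n/\mu_1\rceil$. The rule does not depend on the horizon, so $\mathbb ER_t=o(t)$. With probability tending to one, therefore, $S_1(t)\ge n>S_2(t)$.

By Lemma 5, with probability tending to one, $S_2$ reaches $n$ by time $T$. At that moment, (4) gives
$$D_2\ge\Big(\frac1{\mu_2}-\frac1{\mu_1}-o(1)\Big)\frac{n^{1-\alpha}}{\alpha-1}.$$
So $\mathbb P(E(n,\delta))\to1$ for some $\delta\in(0,1)$ independent of $\varepsilon$. Apply Lemma 7.

**Part (b).** Here constants may also depend on $\delta_0$. Let $\chi\ge0$ be a smooth nonzero function with compact support in $(1,2)$. For bits $b_1,b_2,\ldots\in\{0,1\}$, define $F$ by
$$\frac1{F(x)}=x^{-\alpha}\Big(1-\delta'\sum_{j\ge1}b_j\,\chi(x/2^j)\Big).$$
If $\delta'>0$ is small, every such $F$ is increasing and satisfies $x^\alpha\le F\le(1+\delta_0)x^\alpha$.

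Draw the bits independently and uniformly, and for now average all probabilities over them. By Lemma 5 and bounded convergence, $\mathbb P(\min_aS_a(T)\ge c_0L)\to1$.

Fix $0<\varepsilon<c_0$, and choose $j$ with $\varepsilon L/2<2^j\le\varepsilon L$. Let $\sigma$ be the first time at which some arm $i$ has $S_i+\theta_i\ge2^j$. Then $\sigma\le T$ with probability tending to one. Choose an arm $a$ with $\mu_a\ne\mu_i$, which is possible because the best arm is unique.

The history up to $\sigma\wedge T$ uses $F$ only below $2^j$. So this history and the other bits are jointly independent of $b_j$.

Holding them fixed, flip $b_j$. By a Riemann sum approximation, $\Phi_a(\sigma)-\Phi_i(\sigma)$ changes in absolute value by
$$\Big(\delta'\Big|\frac1{\mu_a}-\frac1{\mu_i}\Big|\int_1^2x^{-\alpha}\chi(x)\,dx+o(1)\Big)2^{j(1-\alpha)}.$$
So $|\Phi_a(\sigma)-\Phi_i(\sigma)|\ge c\,2^{j(1-\alpha)}$ with probability at least $1/2-o(1)$.

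Put $n=\lceil c_22^j\rceil$. Choose the constant $c_2\in(0,1/4)$ so small that an arm with $n$ rewards has at least twice the residual time of any arm with $2^{j-1}$ or more rewards. On the event just described there are two cases.

- If $S_a(\sigma)\ge n$, then one of the arms $a,i$ is $(n,\delta)$-behind at time $\sigma$.
- If $S_a(\sigma)<n$, then arm $a$ is $(n,\delta)$-behind when $S_a$ reaches $n$. This happens by time $T$ outside an event of probability $o(1)$.

In both cases $\delta\in(0,1/4]$ can be chosen independently of $\varepsilon$ and of the bits. Now fix $\varepsilon$ as in Lemma 7 for this $\delta$.

We have shown that the average over $F$ of $\mathbb P_F(E(n,\delta))$ is at least $1/2-o(1)$. By the reverse Fatou lemma, some fixed $F$ has $\limsup_T\mathbb P_F(E(n,\delta))\ge1/2$. For that $F$, Lemma 7 gives $\mathbb EN_T\ge\delta^2n/2\ge cL$ for infinitely many $T$. ∎
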